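# Limit cycles of projection and viscosity methods for problems without a common solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which monotone inclusions in a real Hilbert space are solved by the limit cycles of $m$ projections or proximal mappings. These mappings need not have a common fixed point, and they may act in a larger Hilbert space. A maximal monotone operator describes the response of such cycles to a constant drift if and only if it satisfies the inequality of cyclic monotonicity for every circulation of angle at most $\pi/m$. The same condition, with another explicit angle, characterizes the limit of the cyclic proximal viscosity method with constant weight as a function of its anchor. We also prove that, for $m\ge3$, every contraction on a bounded set with constant less than $\cos^m(\pi/m)$ is the restriction of a product of $m$ projections in a larger space, and that this bound is sharp. As an application, whenever a cycle exists, the $n$th sweep of the cyclic proximal method moves the iterate by $O(m/n)$. This order is optimal.

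**Keywords** Generalized equilibrium problems · Inconsistent problems · Cyclic projections · Viscosity approximation method · Cyclic monotonicity · Hilbert spaces

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25

## 1 Introduction

Throughout, $H$ is a real Hilbert space. Convex sets are nonempty and closed, and convex functions are proper and lower semicontinuous. We write $P_C$ for the metric projection onto $C$ and $\operatorname{prox}_f=(I+\partial f)^{-1}$ for the proximal mapping of $f$.

Given bifunctions $F,\varphi:C\times C\to\mathbb R$, the *generalized equilibrium problem* asks for $x\in C$ with

$$F(x,y)+\varphi(x,y)\ge0,\quad\forall y\in C. \tag{1.1}$$

Under the usual monotonicity assumptions, its solutions are the fixed points of a resolvent $T_r^{(F,\varphi)}$. Its *split* version couples two such problems through a bounded linear operator $A$.

In 2022, Phuengrattana and Klanarong [21] applied the viscosity method of Moudafi [19] to three problems at once: a split generalized equilibrium problem, a variational inequality for a mapping $D$, and a fixed point problem for a nonexpansive mapping $S$. For single-valued $S$ and fixed step sizes, their method reads

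$$\begin{aligned}x_{n+1}&=\alpha_ng(x_n)+\beta_nx_n+\gamma_nNx_n,\\ N&=SP_C(I-\eta D)T_r^{(F_1,\varphi_1)}\big(I-\xi A^*(I-T_r^{(F_2,\varphi_2)})A\big),\end{aligned} \tag{1.2}$$

where $g$ is a contraction. Like most results of this kind, their theorem assumes that a common solution exists.

This assumption already fails in [21, Example 3.6]. There $A=I$, and the sums $F_1+\varphi_1$ and $F_2+\varphi_2$ factor on $[0,15]$ as

$$(y-x)(4y+10x)\quad\text{and}\quad(y-x)(4y+6x-1).$$

The two equilibrium problems therefore have the unique solutions $0$ and $1/10$. The iteration is nevertheless observed to converge, which leads to the question of what such methods compute when there is no common solution.

Consider the simplest data: $F_1=F_2=0$, each $\varphi_j$ of the form $f(y)-f(x)$ with $f$ convex, $D=0$, and $S$ a projection. Every factor of $N$ is then a proximal mapping, and a fixed point of $N$ gives a *cycle*

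$$z_j=\operatorname{prox}_{f_j}(z_{j-1}),\quad j=1,\dots,m,\qquad z_0=z_m. \tag{1.3}$$

In 1959, Cheney and Goldstein [12] showed that the cycles of two projections minimize the distance between the two sets. Convergence to cycles for more sets goes back to Gubin, Polyak and Raik [17]. In 2012, Baillon, Combettes and Cominetti [7] proved that for $m\ge3$ the cycles are not the minimizers of any functional independent of the sets. Cycles are known to solve a monotone inclusion in a product space (see [13]), and monotone operator theory led to a description of their difference vectors [2]. Other approaches to inconsistent problems can be found in [11, 14].

Here we ask the converse question: *which monotone inclusions are solved by cycles of length $m$?* A single solution set says nothing about this, since every convex set can occur. We therefore look at how cycles respond to a perturbation, just as $\partial f$ records how the minimizers of $f$ respond to a linear term. We perturb either by a constant drift or by the anchor of a viscosity method. As in dilation theory, the mappings may act in a Hilbert space containing $H$.

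We prove three theorems.

1. Theorem 3.1 answers the question for every $m\ge2$, in terms of a scale of classes $\mathcal M_\theta$ between monotonicity and cyclic monotonicity. The maximal monotone operators obtained from $m$ convex sets under a drift are exactly those in $\mathcal M_{\pi/m}$. Two sets give the subdifferentials. Three sets already give the resolvent of every monotone equilibrium problem, up to the addition of $\frac12I$.
2. Theorem 3.5 uses no perturbation. For $m\ge 3$, every contraction on a bounded set with constant less than $\cos^m(\pi/m)$ is the restriction of a product of $m$ projections in $H\oplus H\oplus\mathbb R$. The bound is sharp, and in general the sets cannot have a common point.
3. Theorem 3.8 shows that, if a cycle exists, the displacement in the $n$th sweep is $O(m/n)$. The order $1/n$ is known for linear subspaces [6, 15]. For three or more general convex sets, the best earlier order known to us is $o(n^{-1/2})$, which holds for all averaged mappings with a fixed point.

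## 2 Preliminaries

Standard facts on convex functions and monotone operators are taken from [8]. We identify an operator with its graph. Complex inner products are linear in the first variable, and $H_{\mathbb C}$ is the complexification of $H$. For $0\le\theta\le\pi/2$, put

$$\Sigma_\theta=\{\rho e^{it}:\rho\ge0,\ |t|\le\theta\},\qquad\omega_\theta=e^{i(\pi/2-\theta)}.$$

We call (1.1) *monotone* if $\Theta=F+\varphi$ vanishes on the diagonal, satisfies $\Theta(x,y)+\Theta(y,x)\le0$, is upper hemicontinuous in $x$, and is convex and lower semicontinuous in $y$.

**Lemma 2.1** ([3]) *If (1.1) is monotone, then*

$$B=\{(x,v)\in C\times H:\ F(x,y)+\varphi(x,y)\ge\langle v,y-x\rangle\ \ \forall y\in C\}$$

*is maximal monotone, its zeros are the solutions of (1.1), and $T_r^{(F,\varphi)}=(I+rB)^{-1}$ for $r>0$.*

A *circulation* is a finite square array $\lambda=(\lambda_{st})$ of nonnegative numbers with $\sum_t\lambda_{st}=\sum_t\lambda_{ts}$ for every $s$. For families $a=(a_s)$ and $b=(b_s)$ in a real or complex Hilbert space, put

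$$\mathcal E(a,b)=\mathcal E_\lambda(a,b)=\sum_{s,t}\lambda_{st}\langle a_s,b_s-b_t\rangle .$$

The balance condition gives

$$\operatorname{Re}\mathcal E(a,a)=\frac12\sum_{s,t}\lambda_{st}\|a_s-a_t\|^2. \tag{2.1}$$

**Definition 2.2** Let $0<\theta\le\pi/2$.

(i) A circulation has *angle at most $\theta$* if $\mathcal E(w,w)\in\Sigma_\theta$ for every family $w$ of complex numbers.

(ii) An operator $B\subset H\times H$ belongs to $\mathcal M_\theta$ if

$$\mathcal E_\lambda(v,x)=\sum_{s,t}\lambda_{st}\langle v_s,x_s-x_t\rangle\ge0$$

for every circulation $\lambda$ of angle at most $\theta$ and all $(x_s,v_s)\in B$.

Condition (i) is the sector condition for nonsymmetric Dirichlet forms [18]. Circulations also appear as multipliers in control theory [23]. We shall use the following facts.

(P1) If $\lambda$ has angle at most $\theta$, then $\mathcal E(w,w)\in\Sigma_\theta$ for families $w$ in any complex Hilbert space. To see this, expand $w$ in an orthonormal basis.

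(P2) The angle is at most $\theta$ if and only if $\operatorname{Re}(\omega_\theta\mathcal E(w,w))\ge0$ for all scalar families $w$. This holds because replacing $w$ by $\bar w$ conjugates $\mathcal E(w,w)$.

(P3) For the directed cycle of length $n$, the discrete Fourier transform gives $\mathcal E(w,w)=n\sum_l(1-e^{-2\pi il/n})|\hat w_l|^2$. These values fill $\Sigma_{\pi/2-\pi/n}$. Transposing $\lambda$ conjugates them. By taking convex combinations of a long cycle and its transpose, we obtain, for each $\theta<\pi/2$, a circulation whose values fill exactly $\Sigma_\theta$.

(P4) Every operator in $\mathcal M_\theta$ is monotone, by (P3) with $n=2$. The class is closed under sums and positive multiples. It contains all subdifferentials, since $v_s\in\partial f(x_s)$ gives $\mathcal E(v,x)\ge\sum\lambda_{st}(f(x_s)-f(x_t))=0$ for every circulation.

For $m\ge2$ and $0<\gamma\le1$, put

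$$\zeta=e^{2\pi i/m},\qquad\sigma_l=1-\gamma\zeta^{-l},\qquad\theta(m,\gamma)=\frac\pi2-\max_{1\le l\le m-1}|\arg\sigma_l|.$$

In particular, $\theta(m,1)=\pi/m$.

**Lemma 2.3** *Let $\lambda$ have angle at most $\theta(m,\gamma)$. Let $z_1,\dots,z_m$ be families in a real Hilbert space, and put $z_0=z_m$ and $\bar z=\frac1m\sum_{j=1}^mz_j$. Then*

$$\sum_{j=1}^m\mathcal E(z_j-\gamma z_{j-1},z_j)\ge m(1-\gamma)\mathcal E(\bar z,\bar z).$$

*Proof* In the complexification, write $z_j=\sum_{l=0}^{m-1}\zeta^{jl}\hat z_l$, so that $\hat z_0=\bar z$. The left side equals $m\sum_l\sigma_l\mathcal E(\hat z_l,\hat z_l)$. The term with $l=0$ is the right side. All other terms have nonnegative real part by (P1). □

The next lemma is the familiar last step in the construction of Rockafellar [22]. It follows directly from the definitions.

**Lemma 2.4** *Suppose that $h_t-h_s\ge\langle g_s,z_t-z_s\rangle$ for all $s,t$ in a nonempty index set. Then $f(z)=\sup_s\{h_s+\langle g_s,z-z_s\rangle\}$ is a convex function with $f(z_s)=h_s$ and $g_s\in\partial f(z_s)$.*

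Our main tool extends Rockafellar's theorem, which corresponds to $\theta=\pi/2$, to all angles. For smaller angles the scalar potential $h$ is accompanied by a vector potential $\Phi$. The proof uses separation from a cone of positive kernels, a technique familiar from operator theory [1].

**Lemma 2.5** *Let $0<\theta\le\pi/2$ and $\omega=\omega_\theta$. Let $B\subset H\times H$ be nonempty, and write its elements as $s=(x_s,v_s)$. Then $B\in\mathcal M_\theta$ if and only if there are a complex Hilbert space $Y$ and mappings $h:B\to\mathbb R$ and $\Phi:B\to Y$ such that*

$$h_t-h_s\ge\langle v_s,x_t-x_s\rangle-\operatorname{Re}\langle\omega\Phi_s,\Phi_t-\Phi_s\rangle,\quad\forall s,t\in B. \tag{2.2}$$

*In this case $h$ and $\Phi$ can be chosen to vanish at a prescribed $o\in B$, and*

$$\sin\theta\,\|\Phi_s-\Phi_t\|^2\le\langle v_s-v_t,x_s-x_t\rangle. \tag{2.3}$$

*Proof* Adding (2.2) for $(s,t)$ and $(t,s)$ gives (2.3). Summing (2.2) against a circulation gives $\mathcal E(v,x)\ge\operatorname{Re}(\omega\mathcal E(\Phi,\Phi))$, so (2.2) implies $B\in\mathcal M_\theta$ by (P1).

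Conversely, let $B\in\mathcal M_\theta$. Fix a finite set $G\subset B$ containing $o$, and fix $0<\varepsilon\le1$. Put $d_{st}=\langle v_s,x_t-x_s\rangle$. Let $\mathcal K\subset\mathbb R^{G\times G}$ consist of all arrays

$$M_{st}=h_t-h_s+\operatorname{Re}\langle\omega\Phi_s,\Phi_t-\Phi_s\rangle,$$

where $Y$, $h:G\to\mathbb R$ and $\Phi:G\to Y$ are arbitrary. Scaling and direct sums show that $\mathcal K$ is a convex cone.

We claim that some $M\in\mathcal K$ satisfies $M_{st}>d_{st}-\varepsilon$ for all $s,t$. Otherwise we can separate $\mathcal K$ from the open convex set defined by these inequalities. This gives a nonzero array $\lambda\ge0$ with

$$\sum\lambda_{st}M_{st}\le0\le\sum\lambda_{st}(d_{st}-\varepsilon),\quad\forall M\in\mathcal K.$$

Taking $\Phi=0$ and arbitrary $h$ shows that $\lambda$ is a circulation. Taking $h=0$ and $Y=\mathbb C$ shows, by (P2), that its angle is at most $\theta$. Hence $\sum\lambda_{st}d_{st}=-\mathcal E_\lambda(v,x)\le0$, which contradicts the second inequality. So (2.2) holds on $G$ up to the error $\varepsilon$.

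The array $M$ is unchanged if we replace $\Phi_s$ by $\Phi_s-\Phi_o$ and $h_s$ by $h_s+\operatorname{Re}\langle\omega\Phi_o,\Phi_s\rangle$. It is also unchanged if we add a constant to $h$. We may thus assume that $\Phi_o=0$ and $h_o=0$. The inequalities for $(o,s)$ and $(s,o)$ then yield

$$\langle v_o,x_s-x_o\rangle-1\le h_s\le\langle v_s,x_s-x_o\rangle+1-\sin\theta\,\|\Phi_s\|^2 .$$

Therefore $|h_s|$ and $\|\Phi_s\|$ have bounds that depend on $s$ but not on $(G,\varepsilon)$.

Extend $h$ and $\Phi$ by zero outside $G$, and put $k(s,t)=\langle\Phi_s,\Phi_t\rangle$. Let $G$ increase and $\varepsilon$ decrease to $0$. By Tychonoff's theorem, a subnet of $(h,k)$ converges pointwise. The limit kernel is positive semidefinite on $B$, so it is the Gram kernel of a mapping $\Phi$ into a complex Hilbert space. Since (2.2) involves $\Phi$ only through $k$, it holds in the limit. □

**Lemma 2.6** *Let $0<\theta<\pi/2$.*

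*(i) Suppose that, for some $\tau>0$ and all $(x,v),(x',v')\in B$,*

$$2\langle v-v',x-x'\rangle\ge\sin\theta\,\big(\tau\|x-x'\|^2+\tau^{-1}\|v-v'\|^2\big).$$

*Then $B\in\mathcal M_\theta$, and one can take $Y=H_{\mathbb C}$ in Lemma 2.5.*

*(ii) A bounded linear operator $D$ belongs to $\mathcal M_\theta$ if and only if $\langle D\xi,\xi\rangle\in\Sigma_{\pi/2-\theta}$ for all $\xi\in H_{\mathbb C}$.*

*Proof* (i) Replacing $B$ by $B/\tau$, we may take $\tau=1$. On $H\times H$ define

$$\Phi(x,v)=\frac{x-\omega_\theta v}{\sqrt2\cos\theta},\qquad h(x,v)=\frac{2\langle x,v\rangle-\sin\theta\,(\|x\|^2+\|v\|^2)}{4\cos^2\theta}.$$

Let $s=(x,v)$ and $t=s+(a,b)$ lie in $B$. Since $\operatorname{Re}\omega_\theta=\sin\theta$ and $\operatorname{Re}\omega_\theta^2=1-2\cos^2\theta$, the right side of (2.2) equals

$$\frac{\langle v,a\rangle+\langle x,b\rangle-\sin\theta\,(\langle x,a\rangle+\langle v,b\rangle)}{2\cos^2\theta}=h(t)-h(s)-h(a,b).$$

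By hypothesis $h(a,b)\ge0$, so (2.2) holds.

(ii) Let $D\in\mathcal M_\theta$. By (P3), there are a circulation of angle at most $\theta$ and scalar families $w$ with $\mathcal E(w,w)=e^{\pm i\theta}$. Write $w_s\xi=x_s+iy_s$ with $x_s,y_s\in H$. Then

$$\operatorname{Re}\big(e^{\pm i\theta}\langle D\xi,\xi\rangle\big)=\mathcal E(Dx,x)+\mathcal E(Dy,y)\ge0,$$

which is the stated condition.

For the converse, let $\lambda$ have angle at most $\theta$. Write $\mathcal E(Dx,x)=\sum\Lambda_{st}\langle Dx_s,x_t\rangle$, where $\Lambda$ is the matrix of $\mathcal E$. A matrix with numerical range in $\Sigma_\psi$, where $0<\psi<\pi/2$, has the form $e^{i\psi}P+e^{-i\psi}Q$ with $P,Q$ positive semidefinite. Apply this to $\Lambda$ with $\psi=\theta$, and to $(\langle Dx_s,x_t\rangle)$ with $\psi=\pi/2-\theta$. Positive semidefinite matrices satisfy $\sum P_{st}P'_{st}\ge0$, so the real number $\mathcal E(Dx,x)$ lies in $\Sigma_{\pi/2}$. □

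## 3 Main results

Let $K$ be a real Hilbert space containing $H$ as a closed subspace. The *center* of $(z_1,\dots,z_m)\in K^m$ is the point $P_H\big(\frac1m\sum_jz_j\big)$ of $H$. In every cycle we put $z_0=z_m$.

For convex functions $f_1,\dots,f_m$ on $K$, a weight $\alpha\in(0,1)$ and an anchor $u\in H$, consider the cyclic viscosity method

$$y_n=\operatorname{prox}_{f_{j(n)}}\big(\alpha u+(1-\alpha)y_{n-1}\big),\qquad j(n)\equiv n\pmod m. \tag{3.1}$$

Each sweep is a contraction. Hence $(y_{km+1},\dots,y_{km+m})$ converges strongly, as $k\to\infty$, to a limit cycle that does not depend on $y_0$.

**Theorem 3.1** *Let $m\ge2$ and let $B$ be a maximal monotone operator on $H$.*

*(a) The following statements are equivalent.*

- *(i) $B\in\mathcal M_{\pi/m}$.*
- *(ii) There are a Hilbert space $K\supset H$ and convex functions $f_1,\dots,f_m$ on $K$ such that, for all $x,v\in H$, we have $v\in Bx$ exactly when $x$ is the center of a cycle*
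$$z_j=\operatorname{prox}_{f_j}(z_{j-1}+v),\quad j=1,\dots,m.$$
- *(iii) There are a Hilbert space $K\supset H$, a vector $e\in K$ and convex sets $C_1,\dots,C_m\subset K$ such that, for all $x,v\in H$, we have $v\in Bx$ exactly when $x$ is the center of a cycle*
$$z_j=P_{C_j}(z_{j-1}+v+e),\quad j=1,\dots,m. \tag{3.2}$$

*The sets in (iii) can be chosen congruent.*

*(b) Let $\alpha\in(0,1)$. Then $B\in\mathcal M_{\theta(m,1-\alpha)}$ if and only if there are $K\supset H$ and convex functions $f_1,\dots,f_m$ on $K$ such that the limit cycle of (3.1) has center $(I+B)^{-1}u$ for every $u\in H$.*

*Proof* We treat both parts together, in four steps. Fix $\gamma\in(0,1]$ and put $\theta=\theta(m,\gamma)$. Given convex functions $f_1,\dots,f_m$ on $K\supset H$, consider the cycles

$$z_j=\operatorname{prox}_{f_j}(\gamma z_{j-1}+w),\quad j=1,\dots,m, \tag{3.3}$$

with $w\in H$. Let $Z$ be the set of all pairs $(x,\,w-(1-\gamma)x)$, where $x$ is the center of such a cycle.

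**Step 1.** *For every choice of the functions, $Z\in\mathcal M_\theta$.*

Take a circulation of angle at most $\theta$ and a family of cycles (3.3) with the same index set. We have $w+\gamma z_{j-1}-z_j\in\partial f_j(z_j)$, so (P4) gives $\mathcal E(w+\gamma z_{j-1}-z_j,z_j)\ge0$. Sum over $j$. Since $w$ lies in $H$ and $x=P_H\bar z$, Lemma 2.3 and (2.1) yield

$$m\,\mathcal E(w,x)\ge\sum_{j=1}^m\mathcal E(z_j-\gamma z_{j-1},z_j)\ge m(1-\gamma)\mathcal E(\bar z,\bar z)\ge m(1-\gamma)\mathcal E(x,x).$$

Thus $\mathcal E(w-(1-\gamma)x,x)\ge0$.

**Step 2.** *Every maximal monotone $B\in\mathcal M_\theta$ equals $Z$ for suitable functions.*

Since $\sigma_{m-l}=\bar\sigma_l$, there is $l\in\{1,\dots,m-1\}$ with $\sigma_l=|\sigma_l|\,\omega_\theta$. Take $Y,h,\Phi$ from Lemma 2.5 and put $\Psi=|\sigma_l|^{-1/2}\Phi$. Let $K=H\oplus Y$, where $Y$ carries the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Then (2.2) becomes

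$$h_t-h_s\ge\big\langle(v_s,-\sigma_l\Psi_s),\,(x_t,\Psi_t)-(x_s,\Psi_s)\big\rangle .$$

Lemma 2.4 provides a convex function $f$ on $K$ with

$$f(x_s,\Psi_s)=h_s,\qquad(v_s,-\sigma_l\Psi_s)\in\partial f(x_s,\Psi_s).$$

The mapping $W(x,y)=(x,\zeta^ly)$ is orthogonal and satisfies $W^m=I$. Define $f_j=f\circ W^{-j}$.

For $s\in B$, put $z_j=W^j(x_s,\Psi_s)$ and $w=v_s+(1-\gamma)x_s$. Then

$$\gamma z_{j-1}+w-z_j=W^j(v_s,-\sigma_l\Psi_s)\in\partial f_j(z_j),\qquad f_j(z_j)=h_s. \tag{3.4}$$

So $(z_j)$ is a cycle (3.3) with center $x_s$, and hence $B\subset Z$. By Step 1, $Z$ is monotone. The maximality of $B$ gives $B=Z$.

**Step 3.** *Proof of (a).*

Take $\gamma=1$. Steps 1 and 2 show that (i) and (ii) are equivalent. Statement (iii) implies (ii), because $P_C(\cdot+e)$ is the proximal mapping of $\iota_C-\langle e,\cdot\rangle$, where $\iota_C$ is the indicator function of $C$.

Now assume (i) and use the functions from Step 2. In $H\oplus Y\oplus\mathbb R$, let $C_j$ be the epigraph of $f_j$, and let $e=(0,0,-1)$. These sets are congruent. By (3.4), the vector $(z_{j-1}+v_s-z_j,-1)$ is normal to $C_j$ at $(z_j,h_s)$. The height $h_s$ does not depend on $j$, so

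$$(z_j,h_s)=P_{C_j}\big((z_{j-1},h_s)+v_s+e\big).$$

Thus the operator defined by the cycles (3.2) contains $B$. It is monotone by Step 1, and therefore equals $B$.

**Step 4.** *Proof of (b).*

Take $\gamma=1-\alpha$ and $w=\alpha u$. The only solution of (3.3) is then the limit cycle of (3.1). Denoting its center by $Tu$, we have

$$Z=\{(Tu,\alpha(u-Tu)):u\in H\}=\alpha(T^{-1}-I).$$

So $T=(I+B)^{-1}$ if and only if $Z=\alpha B$. The assertion follows from Steps 1 and 2 applied to $\alpha B$. □

**Remark 3.2** The class $\mathcal M_{\pi/2}$ consists of the cyclically monotone operators. For $m=2$, the operators in Theorem 3.1 are therefore exactly the subdifferentials [22], in agreement with [12].

For $m\ge3$, the theorem shows how much of this structure remains. By (P3), every operator in $\mathcal M_{\pi/m}$ is $n$-cyclically monotone if $\frac1m+\frac1n\ge\frac12$. In particular, three sets always produce a $6$-cyclically monotone operator. For linear operators, Lemma 2.6(ii) may be compared with Asplund's description of $n$-cyclic monotonicity by the numerical range [4].

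**Corollary 3.3** *Let $D:H\to H$ be $\mu$-strongly monotone and $L$-Lipschitz with $0<\mu\le L$, let $f$ be a convex function on $H$, and let $m\ge3$. If $\mu/L\ge\sin(\pi/m)$, then $B=D+\partial f$ has a representation (3.2) by $m$ sets. For every smaller ratio $\mu/L$, this fails for some linear $D$ on $\mathbb R^2$ with $f=0$.*

*Proof* The operator $B$ is maximal monotone. It lies in $\mathcal M_{\pi/m}$ by (P4) and Lemma 2.6(i) with $\tau=L$. For the second assertion, let $D$ be $L$ times the rotation through $\arccos(\mu/L)$, and apply Lemma 2.6(ii). □

A nonzero skew operator belongs to no class $\mathcal M_\theta$, by Lemma 2.6(ii). Its resolvent, like every other resolvent, can still be read off from three sets.

**Corollary 3.4** *Let $J:H\to H$ be firmly nonexpansive, for example the resolvent $T_r^{(F,\varphi)}$ of a monotone problem (1.1). There are three congruent convex sets and a vector $e$ in $H^3\oplus\mathbb R$ such that, for every $v\in H$, cycles (3.2) exist and all have center $Jv+\frac12v$.*

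*Proof* The operator $B=(J+\frac12I)^{-1}$ is maximal monotone. If $(x,v),(x',v')\in B$, the nonexpansiveness of $2J-I$ gives $\|(x-x')-(v-v')\|\le\frac12\|v-v'\|$. Equivalently,

$$2\langle v-v',x-x'\rangle\ge\|x-x'\|^2+\tfrac34\|v-v'\|^2.$$

Apply Lemma 2.6(i) with $\theta=\pi/3$ and $\tau=2/\sqrt3$, followed by the construction in Theorem 3.1. □

We next remove the drift and reproduce a mapping by a single sweep. The construction follows the path $(\cos t\;x,\ \sin t\;Vx)$, a form of the leapfrog motion used for the Kneser–Poulsen problem [9]. Turning a subspace by successive projections is classical, and products of linear projections are studied in [20]. The encoding of a monotone or Lipschitz mapping by a convex function in a doubled space appears in [5, 16].

**Theorem 3.5** *Let $m\ge3$, let $X\subset H$ be nonempty, and let $T:X\to H$ be $k$-Lipschitz. Identify $H$ with the first summand of $K=H\oplus H\oplus\mathbb R$.*

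*(i) If $k\le\cos^m(\pi/m)$, then $T$ is the restriction to $X$ of a product of $m$ proximal mappings of $K$.*

*(ii) If $k<\cos^m(\pi/m)$ and $X$ is bounded, then there are convex sets $C_1,\dots,C_m\subset K$, with $C_m=H$, such that*

$$Tx=P_{C_m}\cdots P_{C_1}x,\quad\forall x\in X.$$

*(iii) If $k>\cos^m(\pi/m)$ and $X$ has at least two points, then $-kI$ is not the restriction to $X$ of a product of $m$ firmly nonexpansive mappings of any Hilbert space containing $H$.*

*Proof* Put $\beta=\pi/m$, $c=\cos\beta$, $p=\lfloor(m-1)/2\rfloor$ and $q=m-1-p$. Then $0<p\beta<\pi/2$ and $0<q\beta\le\pi/2$. Let

$$a=\cos p\beta\cos q\beta\ge0,\qquad b=\sin p\beta\sin q\beta .$$

We have $b-a=-\cos((m-1)\beta)=c$.

**Step 1.** *We choose a nonexpansive mapping $V:X\to H\oplus\mathbb R$.*

Define $U:X\to H$ by $T=c^{m-1}(aI+bU)$. Its Lipschitz constant is at most $(c^{1-m}k+a)/(c+a)$. This number is at most $1$ in case (i), and less than $1$ in case (ii).

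In case (i), put $Vx=(Ux,0)$. In case (ii), put

$$Vx=\Big(Ux,\ \sqrt{M+\|x\|^2-\|Ux\|^2}\Big).$$

The function $\|x\|^2-\|Ux\|^2$ is bounded and Lipschitz on the bounded set $X$. So the Lipschitz constant of the square root tends to $0$ as $M\to\infty$, and $V$ is nonexpansive for large $M$.

Let $\psi(x)=\frac12(\|x\|^2-\|Vx\|^2)$. In case (ii), $\psi$ is constant.

**Step 2.** *We construct the first $p$ factors.*

For $0\le j\le p$, let $z_j(x)=c^j(\cos j\beta\;x,\ \sin j\beta\;Vx)\in K$. Then $z_0(x)=x$, and for $1\le j\le p$,

$$z_{j-1}(x)-z_j(x)=c^{j-1}\sin\beta\,(\sin j\beta\;x,\ -\cos j\beta\;Vx).$$

Put $\kappa_j=c^{2j-1}\sin\beta\sin j\beta\cos j\beta>0$. For $x,y\in X$ we obtain

$$\begin{aligned}\langle z_{j-1}(x)-z_j(x),\,z_j(y)-z_j(x)\rangle&=\kappa_j\big(\langle x,y-x\rangle-\langle Vx,Vy-Vx\rangle\big)\\&=\kappa_j\Big(\psi(y)-\psi(x)-\tfrac12\|y-x\|^2+\tfrac12\|Vy-Vx\|^2\Big)\\&\le\kappa_j\big(\psi(y)-\psi(x)\big).\end{aligned}$$

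In case (i), Lemma 2.4 gives a convex function $f_j$ with $\operatorname{prox}_{f_j}z_{j-1}(x)=z_j(x)$. In case (ii), the last expression is zero. Hence $P_{C_j}z_{j-1}(x)=z_j(x)$, where $C_j$ is the closed convex hull of $z_j(X)$.

**Step 3.** *We construct the remaining $q+1$ factors.*

Let $L_j=\{(\cos j\beta\;y,\ \sin j\beta\;y,\ 0):y\in H\}$. Project successively onto $L_q,L_{q-1},\dots,L_0=H$. The projection of $z_p(x)$ onto $L_q$ has parameter $y=c^p(ax+bUx)$. Each later projection multiplies the parameter by $c$. The final point is $c^{m-1}(ax+bUx)=Tx$. This proves (i) and (ii).

**Step 4.** *We prove (iii).*

Suppose that such a product exists. Follow two distinct points of $X$ through its factors, and let $d_0,\dots,d_m$ be the successive differences. Since $d_m=-kd_0$, none of them vanishes. Let $\beta_j$ be the angle between $d_{j-1}$ and $d_j$.

Firm nonexpansiveness gives $\beta_j<\pi/2$ and $\|d_j\|\le\cos\beta_j\,\|d_{j-1}\|$. The triangle inequality for angles gives $\sum\beta_j\ge\pi$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$,

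$$k\le\prod_{j=1}^m\cos\beta_j\le\cos^m(\pi/m),$$

a contradiction. □

**Remark 3.6** Inconsistency is essential in (ii). Let $X=[-1,1]$ and $Tx=\kappa x\sin\log|x|$, with $T0=0$ and $\kappa>0$ small. Suppose that $T$ is the restriction of a product of projections onto intersecting sets. The fixed point $0$ then lies in every set [8].

If $0\in C$, then $t^{-1}P_C(tz)=P_{C/t}z$ converges as $t\downarrow0$, because the sets $C/t$ increase. These mappings are nonexpansive, so their products converge too. Hence $T(t)/t$ would have a limit as $t\downarrow0$, which is false.

For bounded $C$ and constant weights, the method (1.2) is therefore itself a method of cyclic projections.

**Corollary 3.7** *Let $C\subset H$ be a bounded convex set, let $N:C\to C$ be nonexpansive, and let $g:C\to C$ be a contraction with constant $k$. Let $\alpha>0$ and $\beta,\gamma\ge0$ have sum $1$. If $m\ge\pi^2/(2\alpha(1-k))$, then there are convex sets $C_1,\dots,C_m\subset H\oplus H\oplus\mathbb R$ with*

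$$\alpha g(x)+\beta x+\gamma Nx=P_{C_m}\cdots P_{C_1}x,\quad\forall x\in C.$$

*Proof* The left side is Lipschitz with constant $1-\alpha(1-k)$, and

$$1-\alpha(1-k)\le1-\frac{\pi^2}{2m}\le\Big(1-\frac{\pi^2}{2m^2}\Big)^m<\cos^m\frac\pi m .$$

Apply Theorem 3.5(ii). □

Finally, we use the potential $h$ of Lemma 2.5 in place of the objective function that cycles lack. The weighted summation below imitates the smoothing estimate for subgradient flows [10]. To our recollection, a continuous-time extension of that estimate to angle-bounded operators is due to Baillon.

**Theorem 3.8** *Let $f_1,\dots,f_m$ be convex functions on $H$, and suppose that $T=\operatorname{prox}_{f_m}\cdots\operatorname{prox}_{f_1}$ has a fixed point $p$. Let $x_0\in H$, $x_n=T^nx_0$ and $d=\|x_0-p\|$. Then*

$$\sum_{n=1}^\infty n\|x_n-x_{n+1}\|^2\le(m^2+1)d^2,\qquad\|x_n-x_{n+1}\|\le\frac{2md}n\quad(n\ge1).$$

*If the factors are projections onto sets $C_j$ that all contain $p$, then also $\operatorname{dist}(x_n,C_j)\le2md/\sqrt n$ for all $j$ and all $n\ge1$.*

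*Proof* For $x\in H$, write $z_0=x$ and $z_j=\operatorname{prox}_{f_j}z_{j-1}$, so that $z_m=Tx$. Here $z_m$ need not equal $z_0$. Define $z'_j$ in the same way from $x'$. Firm nonexpansiveness and the Cauchy–Schwarz inequality give

$$\frac1m\|(x-Tx)-(x'-Tx')\|^2\le\sum_{j=1}^m\|(z_{j-1}-z_j)-(z'_{j-1}-z'_j)\|^2\le\|x-x'\|^2-\|Tx-Tx'\|^2. \tag{3.5}$$

**Step 1.** *The operator $B=\{(\frac12(x+Tx),\,x-Tx):x\in H\}$ belongs to $\mathcal M_{\pi/(2m)}$.*

Take a circulation of angle at most $\pi/(2m)$ and a family of starting points. For $0\le j\le m$, put $w_j=z_j-\frac12(z_0+z_m)$ and $w_{m+j}=-w_j$. The two definitions of $w_m$ agree, and $w_{2m}=w_0$. By (P4),

$$0\le\sum_{j=1}^m\mathcal E(z_{j-1}-z_j,z_j)=\mathcal E\big(z_0-z_m,\tfrac12(z_0+z_m)\big)-\frac12\sum_{j=1}^{2m}\mathcal E(w_j-w_{j-1},w_j).$$

The last sum is nonnegative by Lemma 2.3, applied with $2m$ families and $\gamma=1$. This proves the claim.

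**Step 2.** *We derive a descent inequality.*

Put $a_n=x_n-x_{n+1}$, $b_n=\|a_n\|^2$ and $y_n=\frac12(x_n+x_{n+1})$. Define

$$\begin{aligned}\rho_n&=\langle a_n,y_n-p\rangle=\tfrac12\big(\|x_n-p\|^2-\|x_{n+1}-p\|^2\big),\\ \delta_n&=\langle a_{n-1}-a_n,y_{n-1}-y_n\rangle=\tfrac12(b_{n-1}-b_n).\end{aligned}$$

By (3.5), these numbers are nonnegative, and

$$\sum_{n\ge0}\rho_n\le\frac{d^2}2,\qquad\sum_{n\ge0}b_n\le md^2,\qquad\|a_{n-1}-a_n\|^2\le2m\delta_n. \tag{3.6}$$

Apply Lemma 2.5 to $B$ with $o=(p,0)$. Let $h_n$ and $\Phi_n$ be the values of the potentials at $(y_n,a_n)$. Taking $s=o$ and then $t=o$ in (2.2) gives $0\le h_n\le\rho_n$. Since $\sin(\pi/(2m))\ge1/m$, inequality (2.3) gives

$$\|\Phi_n\|^2\le m\rho_n,\qquad\|\Phi_{n-1}-\Phi_n\|^2\le m\delta_n.$$

Moreover, by (3.6),

$$\langle a_n,y_{n-1}-y_n\rangle=b_n+\tfrac12\delta_n-\tfrac14\|a_{n-1}-a_n\|^2\ge b_n-\tfrac{m-1}2\delta_n.$$

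Now (2.2), with $s=(y_n,a_n)$ and $t=(y_{n-1},a_{n-1})$, yields

$$b_n\le h_{n-1}-h_n+\tfrac{m-1}2\delta_n+m\sqrt{\rho_n\delta_n}. \tag{3.7}$$

**Step 3.** *We sum with weights.*

Fix $k\ge1$ and let $R=\sum_{n=1}^knb_n$. Summation by parts and (3.6) give

$$\sum_{n=1}^kn(h_{n-1}-h_n)\le\frac{d^2}2,\qquad\sum_{n=1}^kn\delta_n\le\frac{md^2}2,\qquad\sum_{n=1}^kn^2\delta_n\le R+\frac{md^2}2.$$

Multiply (3.7) by $n$, use $mn\sqrt{\rho_n\delta_n}\le\frac12n^2\delta_n+\frac12m^2\rho_n$, and sum. We obtain

$$R\le\frac R2+\Big(\frac12+\frac{m(m-1)}4+\frac m4+\frac{m^2}4\Big)d^2.$$

Hence $R\le(m^2+1)d^2$. Since $(b_n)$ is nonincreasing, $\frac12n(n+1)b_n\le(m^2+1)d^2$, and so $\|a_n\|\le2md/n$.

For the last assertion, apply (3.5) with $x=x_n$ and $x'=p$. Then all $z_j'$ equal $p$, and

$$\operatorname{dist}(x_n,C_j)^2\le m\sum_{l=1}^m\|z_{l-1}-z_l\|^2\le2m\rho_n\le2md\|a_n\|\le\frac{4m^2d^2}n.$$ □

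**Example 3.9** The order $m/n$ in Theorem 3.8 cannot be improved, even for planes in $\mathbb R^4=\mathbb C^2$. Let $m\ge2$, $\zeta=e^{2\pi i/m}$, $\sigma=1-\zeta^{-1}$ and $0<t<1$. Put

$$\xi_j=(\sqrt{1-t},\ \sqrt t\,\zeta^j),\qquad C_j=\mathbb C\xi_j .$$

Then $P_{C_j}\xi_{j-1}=(1-t\sigma)\xi_j$. For $x_0=\xi_0$ and $p=0$, we have $d=1$ and $x_n=(1-t\sigma)^{mn}\xi_0$. Note that $|1-t\sigma|^2=1-t(1-t)|\sigma|^2$ and $|\sigma|=2\sin(\pi/m)$. For each large $n$, choose $t=2/(mn|\sigma|^2)$. As $n\to\infty$,

$$n\|x_n-x_{n+1}\|\longrightarrow\frac{\exp(-1)}{\sin(\pi/m)}>\frac m9 .$$

## 4 Conclusion

When auxiliary variables are allowed, the maximal monotone operators realized by the cycles of $m$ projections under a drift are exactly those of class $\mathcal M_{\pi/m}$. The same scale of classes describes the limits of the cyclic proximal viscosity method with constant weight and anchor. The underlying representation gives the optimal order $m/n$ for the displacement in a sweep whenever a cycle exists. For a single sweep, we have found the sharp Lipschitz bound below which every mapping of a bounded set is the restriction of a product of $m$ projections. We have not characterized all such restrictions, and we do not treat multivalued mappings $S$.
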